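# The Largest Admissible Modified BIC Penalty for SICA-Penalized Cox Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how large the weight $k_n$ of the modified BIC can be in a Cox model with $d$ covariates, $s$ of them active. We assume censoring independent of the covariates, a sub-Gaussian risk score with variance proxy $O(s\log n)$, and $k_n\gg\log n\log(ed)$. For every covariate distribution, consistent selection then requires $k_n\le(1+o(1))\,2nI/s$, where $I$ is the mutual information between the covariates and the outcome. The global SICA estimator, with both parameters tuned, attains this bound in two classes of models. One has independent covariates whose active terms are identically distributed. The other has correlated Gaussian covariates, comparable effects, a diverging total signal and no censoring. In both, selection collapses at the bound from almost all active covariates to almost none. Under further conditions we obtain the limiting probability of correct selection inside the transition.

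**Keywords:** Cox models; modified BIC; mutual information; phase transition; SICA penalty

**2020 MR Subject Classification:** 62N01; 62N02; 62B10

## 1 Introduction

In Cox's model [2], the failure time $T$ of a subject with time-fixed covariates $\mathbf z\in\mathbb R^d$ has hazard

$$h(t|\mathbf z)=h_0(t)\exp(\boldsymbol\beta_0^T\mathbf z).\tag{1.1}$$

Subject $i$ has censoring time $C_i$, and we record $\mathbf z_i$, $\tilde T_i=\min(T_i,C_i)$ and $\delta_i=\mathbf 1(T_i\le C_i)$. With risk sets $\mathcal R_i=\{j:\tilde T_j\ge\tilde T_i\}$, the log partial likelihood is

$$l_n(\boldsymbol\beta)=\sum_{i=1}^n\delta_i\log q_{\boldsymbol\beta}(i|\mathcal R_i),\qquad q_{\boldsymbol\beta}(i|\mathcal R)=\Big\{\sum_{j\in\mathcal R}e^{\boldsymbol\beta^T(\mathbf z_j-\mathbf z_i)}\Big\}^{-1}.$$

The SICA-penalized partial likelihood (SPPL) estimator uses the penalty of Lv and Fan [8] and maximizes

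$$Q_n(\boldsymbol\beta)=l_n(\boldsymbol\beta)-n\lambda(\tau+1)\sum_{j=1}^d\frac{|\beta_j|}{|\beta_j|+\tau}.\tag{1.2}$$

Shi et al. [14] choose $(\lambda,\tau)$ by evaluating at this estimator the modified BIC

$$\mathrm{MBIC}(\boldsymbol\beta)=-2l_n(\boldsymbol\beta)+k_n\|\boldsymbol\beta\|_0.$$

Let $\mathcal A$ be the support of $\boldsymbol\beta_0$, $s=|\mathcal A|$ and $\rho=\min_{j\in\mathcal A}|\beta_{0j}|$. Their consistency theorem assumes regularity conditions together with their condition (C8), which reads

$$d\ll k_n\ll n\rho^2/d.\tag{1.3}$$

Related consistency theorems are due to Wang et al. [16] for linear models, and to Luo et al. [7] and Ni and Cai [9] for Cox models. For generalized linear models, Fan and Tang [3] require $k_n\ll n\delta/s$, where $\delta$ is the smallest Kullback–Leibler divergence per observation of an underfitted model. These conditions are all sufficient ones. We know of no earlier sharp upper limit on $k_n$ for Cox models of diverging dimension.

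In this paper we show that, under conditions (A1)–(A3) below, the upper end of (1.3) can never be raised beyond

$$k_n^*=2nI/s,\tag{1.4}$$

where $I$ is the mutual information between $\mathbf z$ and $(\tilde T,\delta)$. For the two classes of models in the abstract it can be raised to $k_n^*$, constant included. For instance, with independent standard normal covariates, equal bounded effects and no censoring, $k_n^*\asymp(n/s)\log(1+s\rho^2)$. The bound $n\rho^2/d$ is then too small by a factor of order $d$ when $s\rho^2$ is bounded, but only of order $\log d$ when $\rho$ is fixed and $s\asymp d\to\infty$. The proofs compare $l_n$ with sums of independent information densities and need no eigenvalue condition on its Hessian.

Several ideas come from earlier work. Information gain was used to measure dependence in Cox models in [5] and was related to the partial likelihood ratio in [10]. The size of $l_n$ in fixed dimension was studied in [6]. Conditional information densities are the basis of the support recovery bounds of Scarlett and Cevher [13]. Reeves et al. [12] proved an all-or-nothing transition in the sample size for sparse linear regression. Our critical window is analogous to channel dispersion [11], and our bracketing and truncation arguments are of the kind used in [17].

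Section 2 contains the general results and their proofs. Section 3 computes the threshold and compares it with (1.3). Section 4 discusses the scope of the results.

## 2 The Admissible Range of the MBIC Weight

### 2.1 Methodology

The triples $(\mathbf z_i,T_i,C_i)$ are i.i.d., with a law that may depend on $n$. Put $\eta=\boldsymbol\beta_0^T\mathbf z-E(\boldsymbol\beta_0^T\mathbf z)$, absorbing the constant into $h_0$, and let $R^2=\operatorname{Var}\eta$. We use the following conditions.

(A1) $H_0(t)=\int_0^th_0$ is finite and tends to infinity, and $C\in(0,\infty]$ is independent of $(\mathbf z,T)$.

(A2) $1\le s\le n$, and $Ee^{u\eta}\le e^{\nu^2u^2/2}$ for all real $u$, where $\nu^2=O(s\log n)$.

(A3) Either $k_n/\{\log n\log(ed)\}\to\infty$, or $\mathbf z_{\mathcal A^c}$ is independent of $\mathbf z_{\mathcal A}$ and $k_n/\log(nd)\to\infty$.

For each $(\lambda,\tau)\in(0,\infty)^2$ take a global maximizer of (1.2). The *selected estimator* $\hat{\boldsymbol\beta}$ is any of these whose MBIC is within $1$ of the infimum over $(\lambda,\tau)$. Its support is $\widehat{\mathcal A}$.

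Model (1.1) can be written as

$$V:=-\log H_0(T)=\eta+G,$$

where $G$ is independent of $\mathbf z$ and has the Gumbel density $f_G(x)=\exp(-x-e^{-x})\le1$. For $S\subseteq\{1,\dots,d\}$, let $f_S$ and $F_S$ be the conditional density and distribution function of $V$ given $\mathbf z_S$. With $\tilde V=-\log H_0(\tilde T)$, define

$$\ell_S=f_S(\tilde V)^{\delta}F_S(\tilde V)^{1-\delta}\in(0,1],\qquad \imath_S=\log(\ell_S/\ell_\emptyset),\qquad I_S=E\imath_S.$$

Given $(\mathbf z_S,C)$, the function $\ell_S$ is the density of the outcome with respect to Lebesgue measure on the uncensored values of $V$ plus a unit atom for censoring. Hence $I_S$ is the mutual information between $\mathbf z_S$ and $O=(\tilde T,\delta)$. For $S\supseteq\mathcal A$ we have $\imath_S=\imath_{\mathcal A}$ and $I_S=I$.

Let $\Lambda_S$ be the sum of $\imath_S$ over the $n$ subjects. Throughout, we write $m=|\mathcal A\setminus S|$ and $r=|S\setminus\mathcal A|$. Define

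$$k_n^-=2n\min_{S:\,m>0}\frac{I-I_S}{m},\qquad k_n^+=2n\max_{S\ne\emptyset}\frac{I_S}{|S|}.\tag{2.1}$$

Taking $S=\emptyset$ and $S=\mathcal A$ shows that $k_n^-\le k_n^*\le k_n^+$.

### 2.2 Theoretical Results

The SICA penalty is bounded and $l_n$ need not have a maximizer, so we first check that $\hat{\boldsymbol\beta}$ is well defined.

**Theorem 1** (Global SPPL estimator) For every data set and all $\lambda,\tau>0$, the maximum of (1.2) is attained. If $n\ge3$ and $k_n\ge1$, then

$$\mathrm{MBIC}(\hat{\boldsymbol\beta})\le\inf_{\boldsymbol\beta\in\mathbb R^d}\mathrm{MBIC}(\boldsymbol\beta)+5\log n.\tag{2.2}$$

**Proof** Along a maximizing sequence $l_n$ is bounded below. Hence the linear forms $\boldsymbol\beta^T(\mathbf z_j-\mathbf z_i)$, with $\delta_i=1$ and $j\in\mathcal R_i$, are bounded above. Pass to a subsequence on which these forms and all coordinates converge in $[-\infty,\infty]$. If no coordinate diverges, the limit is a maximizer.

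Otherwise, let $\mathcal N$ be the common kernel of the forms and coordinates that have finite limits. The projections of the sequence on $\mathcal N^\perp$ converge to some $\mathbf b$. Let $\mathbf w$ be the projection on $\mathcal N$ of a sufficiently late term. Every divergent form is negative at $\mathbf w$, and every divergent coordinate is nonzero there.

Thus $Q_n(\mathbf b+u\mathbf w)\to\sup Q_n$ as $u\to\infty$. Along this ray $l_n$ converges exponentially fast, while the penalty stays below its limit by at least a constant multiple of $1/u$. So $Q_n(\mathbf b+u\mathbf w)>\sup Q_n$ for large $u$, a contradiction.

For (2.2), let $M=\max_{i,j}|z_{ij}|$, choose $\tau$ with $n^2M\tau\le1$, and put $\lambda=k_n/\{2n(\tau+1)\}$. Let $\boldsymbol\beta^*$ be the corresponding maximizer. At a nonzero coordinate, the second-order condition gives

$$\frac{k_n\tau}{(|\beta_j^*|+\tau)^3}\le-\partial_j^2l_n(\boldsymbol\beta^*)\le nM^2,$$

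so $\tau/(|\beta_j^*|+\tau)\le1/n$. Since $l_n\le0$, for every $\boldsymbol\beta$ we get

$$(1-1/n)\,\mathrm{MBIC}(\boldsymbol\beta^*)\le-2Q_n(\boldsymbol\beta^*)\le-2Q_n(\boldsymbol\beta)\le\mathrm{MBIC}(\boldsymbol\beta).$$

As $\mathrm{MBIC}(\mathbf 0)\le2n\log n$, the value $\mathrm{MBIC}(\boldsymbol\beta^*)$ is within $4\log n$ of the infimum, and (2.2) follows. ∎

The next theorem says that a submodel cannot gain much more partial likelihood than $\Lambda_S$, and that the true model gains essentially $\Lambda_{\mathcal A}$.

**Theorem 2** (Partial likelihood and information) Under (A1) and (A2), for $n\ge2$ and every $S$,

$$E\exp\Big\{\sup_{\operatorname{supp}\boldsymbol\beta\subseteq S}l_n(\boldsymbol\beta)-l_n(\mathbf 0)-\Lambda_S\Big\}\le e^4(7n^4)^{|S|},\tag{2.3}$$

$$E\big|l_n(\boldsymbol\beta_0)-l_n(\mathbf 0)-\Lambda_{\mathcal A}\big|\le2+\nu^2/2+\nu\sqrt{2+2\log n}.\tag{2.4}$$

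**Proof** *Step 1: change of measure.* Condition on the covariates in $S$ and on the censoring times. Let $q(\cdot|\mathcal R)$ be any probability vector on each set $\mathcal R$, and put $\Pi=\prod_{i:\delta_i=1}|\mathcal R_i|\,q(i|\mathcal R_i)$. Weighting by $e^{-\Lambda_S}$ gives the law of the outcomes under which the $T_i$ are i.i.d. with the marginal distribution of $T$. Under that law, each successive failing subject is conditionally uniform on the risk set. Therefore

$$E(\Pi e^{-\Lambda_S})=1.\tag{2.5}$$

*Step 2: proof of (2.3).* Consider the affine functions $\boldsymbol\beta^T(\mathbf z_j-\mathbf z_i)-a/n$ on $\mathbb R^S$, for all $i,j$ and all integers $|a|\le n^2$. There are $N\le3n^4$ of them. They have at most $\sum_{j\le|S|}2^j\binom Nj\le(7n^4)^{|S|}$ sign patterns in $\{-,0,+\}^N$. Choose a representative $\boldsymbol\beta'$ of each pattern, and set

$$\tilde q(i|\mathcal R)=(1-1/n)\,q_{\boldsymbol\beta'}(i|\mathcal R)+1/(n|\mathcal R|).$$

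Let $\boldsymbol\beta$ have the same pattern as $\boldsymbol\beta'$. If $\boldsymbol\beta^T(\mathbf z_j-\mathbf z_i)>n$ for some $j\in\mathcal R$, then $q_{\boldsymbol\beta}\le e^{-n}\le n^{-2}\le\tilde q$. Otherwise

$$1/q_{\boldsymbol\beta'}\le e^{1/n}/q_{\boldsymbol\beta}+ne^{-n}\le e^{2/n}/q_{\boldsymbol\beta}.$$

In both cases $q_{\boldsymbol\beta}\le e^{4/n}\tilde q$. Hence $e^{l_n(\boldsymbol\beta)-l_n(\mathbf 0)}\le e^4\Pi$, with $\Pi$ built from $\tilde q$. Summing (2.5) over the representatives proves (2.3).

*Step 3: proof of (2.4).* Change time so that $H_0(t)=t$. Let $\bar F(t)=E\exp(-te^\eta)$ be the marginal survival function. The marginal hazard $\mu(t)=E(e^\eta|T\ge t)$ satisfies

$$\mu'(t)=-\operatorname{Var}(e^\eta|T\ge t).$$

For $u>0$, Jensen's inequality gives $\exp\{uE(-\eta|T\ge t)\}\le e^{\nu^2u^2/2}/\bar F(t)$. Optimizing over $u$, we obtain

$$-\nu\sqrt{2\log\{1/\bar F(t)\}}\le E(\eta|T\ge t)\le\log\mu(t)\le\log\mu(0)\le\nu^2/2.\tag{2.6}$$

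Let $Y(t)$ be the number at risk, and let $\hat\mu(t)$ be the average of $e^{\eta_j}$ over those at risk. Direct calculation gives

$$\imath_{\mathcal A}=\delta\{\eta-\log\mu(\tilde T)\}-\int_0^{\tilde T}(e^\eta-\mu)\,dt,\qquad l_n(\boldsymbol\beta_0)-l_n(\mathbf 0)=\sum_i\delta_i\{\eta_i-\log\hat\mu(\tilde T_i)\}.$$

Therefore

$$\Delta:=\Lambda_{\mathcal A}-l_n(\boldsymbol\beta_0)+l_n(\mathbf 0)=\sum_i\delta_i\log\frac{\hat\mu(\tilde T_i)}{\mu(\tilde T_i)}-\int Y(\hat\mu-\mu)\,dt.$$

All terms are integrable, by (2.6), the bound $|\log\hat\mu|\le\max_j|\eta_j|$, and $E\int Y\hat\mu\,dt=E\int Y\mu\,dt\le n$. Failures occur with intensity $Y\hat\mu$, and $x\log x-x+1\le(x-1)^2$. Thus

$$E\Delta=E\int Y\Big(\hat\mu\log\frac{\hat\mu}{\mu}-\hat\mu+\mu\Big)dt\le\int\frac{E\{Y(\hat\mu-\mu)^2\}}{\mu}\,dt.$$

By (A1), given which subjects are at risk at $t$, their values $e^{\eta_j}$ are i.i.d. with mean $\mu(t)$ and variance $-\mu'(t)$. So $E\{Y(\hat\mu-\mu)^2\}=-\mu'(t)P\{Y(t)>0\}$. With $T_{(n)}=\max_iT_i$, it follows that

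$$E\Delta\le E\{\log\mu(0)-\log\mu(T_{(n)})\}\le\nu^2/2+\nu\sqrt{2+2\log n}.$$

The last step uses (2.6) and the fact that $-\log\bar F(T_{(n)})$ is the maximum of $n$ independent standard exponentials. Finally, (2.5) gives $Ee^{-\Delta}=1$, so $E|\Delta|\le E\Delta+2$. ∎

Below, $\mathcal E_S$ denotes a remainder $r\cdot o(k_n)+O_p(s\log n)$ in which the $o$ and $O_p$ terms do not depend on $S$.

**Lemma 1** Assume (A1)–(A3) and fix $\theta\in(0,1)$. Simultaneously for all $S$ and all $\boldsymbol\beta$ with support $S$,

$$l_n(\boldsymbol\beta)-l_n(\mathbf 0)\le\Lambda_S+\mathcal E_S,\tag{2.7}$$

$$\Lambda_S\le(1+\theta)nI_S+\mathcal E_S,\qquad\Lambda_{\mathcal A}-\Lambda_S\ge(1-\theta)n(I-I_S)-\mathcal E_S.\tag{2.8}$$

**Proof** For $u>0$ put $u_S=u+s+r\log(ed)$, so that $\sum_Se^{-u_S}\le2e^{-u}$. Markov's inequality, (2.3) and a union bound give (2.7).

Let $X$ be either $\imath_S$ or $\imath_{\mathcal A}-\imath_S$. It is a log likelihood ratio, so $Ee^{-X}=1$. Also $X\le-\log\ell_{S'}$, with $S'=\emptyset$ or $S'=S$ respectively. Separating the event $|V|>e^{x/2}$ and using $E|V|\le\nu+2$, we get, for $x\ge0$ and large $n$,

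$$P(X>x)\le e^{-x}(1+2e^{x/2})+e^{-x/2}E|V|\le ne^{-x/2}.\tag{2.9}$$

Put $L=8\log n$ and $\psi(x)=e^{-x}-1+x$, so that $E\psi(X)=EX$. We have $\psi(x)\ge x^2/(2+x)$ for $x\ge0$, and $\psi(x)\ge x^2e^{|x|/3}/2$ for $x\le0$. Hence, for $|\alpha|\le1/L$ and $x\le L$,

$$e^{\alpha x}-1-\alpha x\le\tfrac12\alpha^2x^2e^{|\alpha x|}\le2L\alpha^2\psi(x).$$

For $x>L$ the left side is at most $e^{x/4}$, and (2.9) gives $E(e^{X/4};X>L)\le2/n$. Thus

$$\log Ee^{\alpha X}\le(\alpha+2L\alpha^2)EX+2/n.$$

Chernoff's bound with $\alpha=\pm\theta/(2L)$ yields

$$P\Big\{\Big|\sum_iX_i-nEX\Big|>\theta nEX+2Lu_S/\theta\Big\}\le2e^{2-u_S}.$$

A union bound proves (2.8) under the first alternative in (A3). Under the second, $X$ depends on $S$ only through $S\cap\mathcal A$, so the union bound is needed only for $r=0$. ∎

We now come to the main result.

**Theorem 3** (Largest admissible weight) Assume (A1)–(A3) and fix $\epsilon\in(0,1)$.

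(i) If $k_n\ge(1+\epsilon)k_n^*$, then with probability tending to one, every $\boldsymbol\beta$ whose support contains $\mathcal A$ satisfies $\mathrm{MBIC}(\boldsymbol\beta)>\mathrm{MBIC}(\mathbf 0)+5\log n$. In particular, $P(\mathcal A\subseteq\widehat{\mathcal A})\to0$.

(ii) If $k_n\le(1-\epsilon)k_n^-$, then $|\widehat{\mathcal A}\,\triangle\,\mathcal A|=O_p(s\log n/k_n)=o_p(s)$.

(iii) If $k_n\ge(1+\epsilon)k_n^+$, then $|\widehat{\mathcal A}|=O_p(s\log n/k_n)=o_p(s)$.

If also $k_n/(s\log n)\to\infty$, then $P(\widehat{\mathcal A}=\mathcal A)\to1$ in (ii), and $P(\widehat{\mathcal A}=\emptyset)\to1$ in (iii).

**Proof** By Lemma 1 and (2.4), every $\boldsymbol\beta$ with support $S$ satisfies

$$\mathrm{MBIC}(\boldsymbol\beta)-\mathrm{MBIC}(\mathbf 0)\ge k_n|S|-2(1+\theta)nI_S-\mathcal E_S,\tag{2.10}$$

$$\mathrm{MBIC}(\boldsymbol\beta)-\mathrm{MBIC}(\boldsymbol\beta_0)\ge k_n(r-m)+2(1-\theta)n(I-I_S)-\mathcal E_S.\tag{2.11}$$

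By (2.2), both left sides are at most $5\log n$ at $\hat{\boldsymbol\beta}$. Take $\theta=\epsilon/2$.

**Case 1** Let $k_n\ge(1+\epsilon)k_n^*$ and $S\supseteq\mathcal A$. Then $2nI_S=sk_n^*$, and the right side of (2.10) is at least $k_n(r+\epsilon s/4)-\mathcal E_S$. Since $k_n/\log n\to\infty$, this proves (i).

**Case 2** Let $k_n\le(1-\epsilon)k_n^-$. Then $2(1-\theta)n(I-I_S)\ge(1+\epsilon/2)k_nm$. At $S=\widehat{\mathcal A}$, (2.11) gives $k_n(r+\epsilon m/2)\le\mathcal E_S$, which proves (ii).

**Case 3** Let $k_n\ge(1+\epsilon)k_n^+$. Then $2(1+\theta)nI_S\le(1-\epsilon/4)k_n|S|$. At $S=\widehat{\mathcal A}$, (2.10) gives $\epsilon k_n|S|/4\le\mathcal E_S$, which proves (iii).

The last assertion holds because the cardinalities are integers. ∎

**Remark 1** When $k_n^\pm/k_n^*\to1$, Theorem 3 locates an all-or-nothing transition at $k_n^*$. Section 3 verifies this for the two classes of models in the abstract.

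To describe the transition itself, put $v_n=\operatorname{Var}\imath_{\mathcal A}$ and consider one further condition.

(A4) For some fixed $c\in(0,1]$, all large $n$ and all $S$,

$$I_S\le\frac Is\big\{|S|-c\min(|S|,|S\triangle\mathcal A|)\big\}.$$

**Theorem 4** (Critical window) Assume (A1)–(A4), $k_n/k_n^*\to1$ and $k_n/(s\log n)\to\infty$. Then $P(\widehat{\mathcal A}\in\{\mathcal A,\emptyset\})\to1$. If moreover $\liminf v_n>0$ and $s\log n=o(\sqrt n)$, then, with $\Phi$ the standard normal distribution function,

$$P(\widehat{\mathcal A}=\mathcal A)=\Phi\Big(\frac{s(k_n^*-k_n)}{2\sqrt{nv_n}}\Big)+o(1).\tag{2.12}$$

**Proof** Let $S=\widehat{\mathcal A}$ and $u=\min(|S|,m+r)$, so that $r\le u$. Take $\theta=c/4$.

If $u=m+r$, then (A4) gives $2n(I-I_S)\ge k_n^*(m-r+cu)$, where $|m-r+cu|\le2u$. By (2.11), $\{c-2\theta-o(1)\}k_nu\le\mathcal E_S$.

If $u=|S|$, then (A4) gives $2nI_S\le(1-c)k_n^*u$. By (2.10), $\{c-\theta-o(1)\}k_nu\le\mathcal E_S$. In both cases $u=o_p(1)$, which is the first assertion.

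On $\{\widehat{\mathcal A}=\mathcal A\}$, (2.2) and (2.7) give $\Lambda_{\mathcal A}\ge sk_n/2-O_p(s\log n)$. On $\{\widehat{\mathcal A}=\emptyset\}$, (2.2) and (2.4) give $\Lambda_{\mathcal A}\le sk_n/2+O_p(s\log n)$. Both remainders are $o_p(\sqrt{nv_n})$.

By (2.9) and $Ee^{-\imath_{\mathcal A}}=1$, we have $E|\imath_{\mathcal A}|^3=O(\log^3n)$. The Berry–Esseen theorem, applied to the i.i.d. sum $\Lambda_{\mathcal A}$ with mean $sk_n^*/2$, gives (2.12). ∎

## 3 Computation of the Threshold

Conditions (A1) and (A2) are in force in this section. We write $\operatorname{Ent}$ for differential entropy and $\gamma$ for Euler's constant. Recall that $\operatorname{Ent}G=1+\gamma$ and $\operatorname{Var}G=\pi^2/6$.

### 3.1 Arbitrary Covariates

**Proposition 1** For every covariate distribution,

$$k_n^*\le\frac ns\log(2+R^2),\qquad E\Big\{-\frac1n\boldsymbol\beta_0^T\nabla^2l_n(\boldsymbol\beta_0)\boldsymbol\beta_0\Big\}\le\frac{\pi^2}6.\tag{3.1}$$

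**Proof** By data processing and the Gaussian maximum entropy bound,

$$2I\le2(\operatorname{Ent}V-\operatorname{Ent}G)\le\log\{2\pi e^{-1-2\gamma}(R^2+\pi^2/6)\}\le\log(2+R^2).$$

For the second bound, change time so that $H_0(t)=t$. The expectation equals

$$\frac1nE\int\sum_{j:\tilde T_j\ge t}e^{\eta_j}\{\eta_j-\bar\eta(t)\}^2dt,$$

where $\bar\eta(t)$ is the mean of the $\eta_j$ at risk, with weights $e^{\eta_j}$. Replacing $\bar\eta(t)$ by $-\log t-\gamma$, and then $\tilde T_j$ by $T_j$, can only increase this expression. The result is $\int_0^\infty e^{-u}(\log u+\gamma)^2du=\pi^2/6$. ∎

### 3.2 Independent Covariates with Equal Effects

**Proposition 2** Suppose that the variables $\beta_{0j}z_j$, $j\in\mathcal A$, are i.i.d., and that $\mathbf z_{\mathcal A^c}$ is independent of $\mathbf z_{\mathcal A}$. Then $k_n^-=k_n^*=k_n^+$.

Suppose also that $s\ge2$, the law of $(\mathbf z_{\mathcal A},T,C)$ is fixed, $R>0$ and $P(\delta=1)>0$. Then (A4) holds and $v_n$ is a positive constant.

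**Proof** Here $I_S=a_b$ depends only on $b=|S\cap\mathcal A|$. We use the argument behind Han's inequality [4]. For $B\subset\mathcal A$ of size $b$ and $j\in\mathcal A\setminus B$, the chain rule and independence give

$$a_{b+1}-a_b=I(z_j;O\,|\,\mathbf z_B)=I(z_j;O,\mathbf z_B),$$

which is nondecreasing in $B$. Thus $a_b$ is convex in $b$. Since $a_0=0$ and $a_s=I$, we get $a_b\le bI/s$, and the first assertion follows from (2.1).

The equality $I=sa_1$ holds only if the active covariates are conditionally independent given $O$. Their conditional density with respect to their product law is proportional to $\exp\{\delta\eta-H_0(\tilde T)e^\eta\}$. Under the extra assumptions this does not factorize when $H_0(\tilde T)>0$. Hence $a_1<I/s$, and convexity gives, for some $c\in(0,1]$,

$$a_b\le\frac Is\{b-c\min(b,s-b)\}.\tag{3.2}$$

This implies (A4), because $|S|=b+r$ and $|S\triangle\mathcal A|=s-b+r$. Finally, $\imath_{\mathcal A}$ is not constant, since $I>0$ and $Ee^{-\imath_{\mathcal A}}=1$. ∎

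### 3.3 Gaussian Covariates

**Proposition 3** Suppose that $\mathbf z\sim N(\mathbf 0,\Sigma)$ and that there is no censoring. Then

$$\frac ns\log(1+6R^2/\pi^2)\le k_n^*\le\frac ns\log(1+R^2).\tag{3.3}$$

Moreover, $k_n^\pm/k_n^*\to1$, (A4) holds and $\liminf v_n>0$ in each of the following cases.

(a) $\Sigma$ is the identity, all nonzero $|\beta_{0j}|$ equal $\rho$, and $\liminf R>0$.

(b) For a fixed $\kappa\ge1$, $\lambda_{\min}(\Sigma)\ge1/\kappa$ and $\|\Sigma\boldsymbol\beta_0\|_\infty\le\kappa\rho$, and $R\to\infty$.

**Proof** Let $W\sim N(0,1)$ be independent of $G$, and put $g(u)=\operatorname{Ent}(G+\sqrt uW)-\operatorname{Ent}G$. With $\sigma_S^2=\operatorname{Var}(\eta|\mathbf z_S)$, we have

$$I=g(R^2),\qquad I-I_S=g(\sigma_S^2).$$

Let $J(u)$ be the Fisher information for location of $G+\sqrt uW$, so that $J(0)=1$. De Bruijn's identity, Stam's inequality and the Cramér–Rao bound (see [15] and [1, Section 17.7]) state that

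$$g'=J/2,\qquad 1/J(u+w)\ge1/J(u)+w,\qquad J(u)\ge1/(u+\pi^2/6).$$

These give (3.3). They also show that $g$ is concave and that $g(u)-g(w)\le\frac12\log(u/w)$ for $0<w\le u$.

In case (a), Proposition 2 gives $k_n^\pm=k_n^*$. Put $w=R^2/2$ and $\zeta=w/(w+2)$. For $u\le w$ the inequalities above give $J(u+w)\le J(u)/(1+\zeta)$. Integrating, $I-g(w)\le g(w)/(1+\zeta)$, so $g(w)-I/2\ge\zeta I/6$. The concave function $g(u)-uI/R^2$ vanishes at $0$ and at $R^2$. Its value at $u=m\rho^2$ is therefore at least $\zeta I\min(m,s-m)/(3s)$. This is (3.2) with $c=\zeta/3$.

In case (b),

$$\sigma_S^2\ge m\rho^2/\kappa,\qquad R^2-\sigma_S^2=(\Sigma\boldsymbol\beta_0)_S^T\Sigma_{SS}^{-1}(\Sigma\boldsymbol\beta_0)_S\le\kappa^3|S|\rho^2.$$

Taking $S=\mathcal A$ in the second bound shows that $R^2\le\kappa^3s\rho^2$, so $\sigma_S^2\ge mR^2/(\kappa^4s)$. By concavity, $I-I_S\ge(m/s)(I-2\log\kappa)$. Since $I\to\infty$, we get $k_n^-/k_n^*\to1$.

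Now let $n$ be so large that $I\ge2\kappa^4$. If $m\ge s/2$, then

$$I_S\le\tfrac12\log(1+\kappa^4|S|/m)\le\kappa^4|S|/s\le I|S|/(2s).$$

If $m<s/2$, concavity gives

$$I-I_S\ge\frac{2m}s\,g\Big(\frac{R^2}{2\kappa^4}\Big)\ge\frac{3m}{2s}I\ge\frac Is\Big(m-r+\frac{m+r}2\Big).$$

Thus (A4) holds with $c=1/2$, and this implies $k_n^+=k_n^*$.

Finally, $v_n\ge E\operatorname{Var}\{\log f_G(G)|V\}$. Given $V=Ry$, the density of $G$ is proportional to $f_G(x)\exp\{-(y-x/R)^2/2\}$. The conditional variance is positive and continuous in $(y,1/R)$ on $[-1,1]\times[0,b_0]$, for any fixed $b_0$. Also $P(|V|\le R)=P(|W+G/R|\le1)$ is bounded away from zero. Hence $\liminf v_n>0$. ∎

**Remark 2** Case (b) includes the covariance $\Sigma_{jl}=0.5^{|j-l|}$ simulated in [14], with effects of any signs whose sizes lie between two positive constants, as $s\to\infty$. Although the effects are unequal, increasing $k_n$ does not remove the weaker ones first. Under the assumptions of Theorem 4, all of them leave the model together.

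### 3.4 Comparison with Condition (C8)

For any covariate distribution satisfying (A1)–(A3), Theorem 3(i) and (3.1) show that consistent selection requires

$$R^2\ge\exp\{(1-o(1))\,sk_n/n\}-2.$$

The required signal is therefore exponential in $sk_n/n$, whereas the requirement in (1.3) is linear in $k_n$. In particular, if $sd\ge n\log(2+R^2)$, no weight with $d/k_n\to0$ is consistent.

Now take independent standard normal covariates, equal bounded effects and no censoring, and let $k_n\gg s\log n+\log d$. By Theorem 3 and Proposition 2, selection is consistent for $k_n\le(1-\epsilon)k_n^*$. For $k_n\ge(1+\epsilon)k_n^*$ it returns the empty model with probability tending to one. Formula (3.3) gives the following comparison.

| Regime | Sharp limit $k_n^*$ | Ratio of $k_n^*$ to $n\rho^2/d$ |
|---|---|---|
| $s\rho^2=O(1)$ | $\asymp n\rho^2$ | $\asymp d$ |
| $\rho$ fixed, $s\asymp d\to\infty$ | $\sim n\log s/s$ | $\asymp\log d$ |

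The underfitting argument of [14] uses a positive lower bound on the smallest eigenvalue of the information matrix. By (3.1), that eigenvalue is at most $\pi^2/(6s\rho^2)$. Such arguments are thus confined to the first row, while Theorem 3 covers both.

## 4 Concluding Remarks

Theorem 3(i) concerns the criterion alone. It applies to any penalty, including the general family proposed at the end of [14], and to any algorithm, provided the null fit is among the candidates.

The other selection results use SICA only through (2.2). They concern global maximizers with $\tau$ tuned, and they do not cover local solutions at a fixed $\tau$. Condition (A3) excludes the choice $k_n=2\log n$ used in the simulations of [14], and (A1) excludes censoring that depends on the covariates. When $k_n^-/k_n^*$ does not tend to one, our results only place the largest admissible weight between these two numbers.
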